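# The cost of not assuming independent controls in matched case-control studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional logistic regression identifies conditional causal odds ratios from 1:$M$ matched sets whose members are mutually independent given the matching variables. We determine the cost of assuming only that the case and any $k<M$ controls are independent. We consider logistic outcome models with finitely supported regressors, and regular estimators that see the regressors of each set but not its matching stratum. The benchmark is conditional logistic regression when the controls are in fact independent. The best relative efficiency that can be guaranteed over all such models equals the value of a polynomial approximation problem in one variable. It is $4M/(M+1)^2$ for $k=1$, tends to zero if $k/\sqrt M\to0$, and tends to one if $k/\sqrt M\to\infty$. Explicit estimators attain the guarantee, and examples with one binary exposure show that it cannot be improved. For $k=1$, we also find the exact guarantees for bounded odds ratios and for homogeneous strata.

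## 1 Introduction

An identification result is more useful if we know which of its assumptions can be dropped, and at what cost. Penning de Vries and Groenwold (2021) established identification of causal effects for a range of case-control designs. For exact matching, their Theorems 7–10 use the ratio of discordant pairs and leave the dependence between the controls of a case unrestricted. For partial matching, their Theorem 11 uses conditional logistic regression (CLR) and adds the assumption that all members of a matched set are mutually independent. This assumption may fail if, for example, several controls are recruited from one household.

It is known that dependence can make CLR inconsistent, and that comparing the case with one control at a time avoids the problem (Liang, 1985, 1987; see also Rieger and Weinberg, 2002). For a binary exposure, the efficiency of the resulting Mantel–Haenszel estimator was studied by Breslow (1981) and Hauck and Donner (1988). These results concern particular estimators. To our knowledge, it has not been determined how much precision every valid estimator must give up, nor whether adjustment for covariates can make the loss arbitrarily large.

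In this paper, we answer both questions for each degree of independence between the two sets of assumptions of Penning de Vries and Groenwold. The main finding is that the worst case over all covariate distributions and effect sizes can be computed exactly, and that one binary exposure already produces it.

## 2 Preliminaries

### 2.1 Matched sets and the estimand

Let $A_0$ denote baseline exposure, $Y$ the event indicator at the end of study, and $Y(a)$ its counterfactual version. The baseline covariates $L_0$ consist of matching variables $L_0^*$, whose levels we call strata, and other covariates $L_0'$. We assume consistency, exchangeability given $L_0$, positivity, and the model

$$\operatorname{logit}\Pr(Y(a)=1\mid L_0)=\alpha(L_0^*)+\beta^\top x(a,L_0).\tag{1}$$

The function $x$ is known and takes finitely many values in $\mathbb R^d$. The estimand is $\beta$.

Let $p_s$ be the distribution of the regressors $x(A_0,L_0)$ among the survivors in stratum $s$. By Bayes' rule, their distribution among the cases in that stratum is

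$$q_s(x)\propto \exp(\beta^\top x)\,p_s(x).\tag{2}$$

A matched set consists of a case with regressors $X_0$ and a fixed number $M\ge2$ of controls from the same stratum, with regressors $X_1,\dots,X_M$. The data are $n$ independent copies of $(X_0,\dots,X_M)$. The stratum is not otherwise available to the analyst. Thus we use the same data as CLR and the ratio of discordant pairs, as is natural when matching on family or neighbourhood.

### 2.2 Degrees of independence

For $k=1,\dots,M$, consider the following assumption.

> **(I$_k$)** Given the stratum $s$ and $X_0$, any $k$ of the controls are independent draws from $p_s$.

Assumption I$_M$ is that of Theorem 11 of Penning de Vries and Groenwold (2021). Assumption I$_1$ is what remains when their mutual independence condition is deleted.

### 2.3 Identification versus efficiency

Under I$_M$, CLR has asymptotic covariance matrix $I^{-1}$, where $I$ is the conditional information. An analyst who assumes only I$_k$ needs an estimator that is regular in the larger model. That is, its centred limit distribution should be unaffected by perturbations of order $n^{-1/2}$ that respect I$_k$.

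We evaluate such estimators at distributions where I$_M$ happens to hold. An estimator has *efficiency at least* $\eta$ if its asymptotic covariance matrix is at most $(\eta I)^{-1}$ in the positive semidefinite order. It then needs at most $1/\eta$ times as many matched sets as CLR, for every contrast of $\beta$.

## 3 Identification without mutual independence

Let $S_j$ be the CLR score of the case and $j$ controls, averaged over all choices of these controls. Under I$_k$ and a linear independence condition, each of $S_1,\dots,S_k$ identifies $\beta$. We call the estimator based on $S_1$, which is essentially that of Liang (1987), the *pairwise estimator*.

Theorem 1 (Supplementary Appendix B) describes all unbiased estimating functions under I$_k$. For a binary exposure and $k=1$, the only symmetric one, up to scale, is the one that defines the ratio of discordant pairs.

The theorem also shows that CLR can fail even under I$_{M-1}$. A remark gives an example in which an exposure with no effect appears harmful once CLR adjusts for a risk factor. A robust variance estimator would not correct this.

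## 4 Efficiency without mutual independence

Table 1 lists the guarantees. A guarantee is *sharp* if, for every larger number, there is a distribution in the stated setting at which no regular estimator is that efficient. The theorems are stated and proved in Supplementary Appendix D.

**Table 1.** Guaranteed efficiency relative to CLR when I$_M$ holds but only I$_k$ is assumed. $C_k$ is the Chebyshev polynomial of the first kind of degree $k$.

| Setting | Assumption | Guarantee | Sharp? |
|---|---|---|---|
| Unrestricted (Theorem 2) | I$_k$ | $\eta(k,M)$ of equation (3) | For all $k<M$ |
| Odds ratios within strata at most $\Gamma$ (Theorem 3) | I$_k$ | $1-C_k\!\left(\frac{M+1}{M-1}\cdot\frac{\Gamma+1}{\Gamma-1}\right)^{-2}$ | For $k=1$; for fixed $k,\Gamma$ as $M\to\infty$ |
| Same $p_s$ in all strata (Theorem 4) | I$_1$ | $c_M$ of equation (4) | For all $M$ |

### 4.1 Unrestricted odds ratios

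Let $N_y$ be binomial with parameters $M$ and $y$. The sharp guarantee is

$$\eta(k,M)=1-\min_{\substack{\deg Q\le k\\ Q(0)=1}}\ \sup_{0<y<1}\ \mathbb E\big[Q(N_y)^2\mid N_y>0\big],\tag{3}$$

where $Q$ ranges over real polynomials. It is attained by a linear combination of $S_1,\dots,S_k$ whose coefficients depend only on $k$ and $M$. Corollary 1 shows that

$$\eta(1,M)=\frac{4M}{(M+1)^2},\qquad \tanh^2\!\Big(\frac{2k}{\sqrt M}\Big)\le\eta(k,M)\le\frac{4k^2}{M}.$$

Independence among the order of $\sqrt M$ controls is therefore necessary and sufficient to guarantee a fixed share of the information.

To illustrate, take $M=4$. Under I$_1$, the pairwise estimator guarantees 64% efficiency, and no regular estimator guarantees more. Under I$_2$, the polynomial $Q(r)=(r^2-5r+5)/5$ leads to the estimating function $3S_2-2S_1$, which guarantees 96%.

The proof ranks the members of a set by artificial exponential event times. This reduces approximation of the CLR score, in any dimension, to approximation of the indicator that some control precedes the case. Polynomial approximation of such an indicator, including the threshold $\sqrt M$, is familiar from approximate inclusion–exclusion (Linial and Nisan, 1990; Kahn et al., 1996). Our contribution is the reduction and the matching statistical lower bound.

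### 4.2 Bounded odds ratios

The examples for (3) involve large odds ratios. If the odds of any two individuals in a stratum differ by a factor of at most $\Gamma$, the pairwise estimator loses at most the fraction

$$\Big(\frac{M-1}{M+1}\cdot\frac{\Gamma-1}{\Gamma+1}\Big)^2$$

of the information, for any number of covariates. For $M=4$ and $\Gamma=3$, this is 9%. Under I$_1$, no regular estimator has a smaller worst-case loss. For one binary exposure, the upper bound on the loss reduces to the classical inequality for incorrect weights (Tukey, 1948).

### 4.3 Homogeneous strata

A large unavoidable loss also requires variation between strata. If all strata share the same $p_s$, the sharp guarantee under I$_1$ is

$$c_M=\Big[\sup_{\lambda>0}\,\big(1+\lambda^{-1}\big)\big\{1-(1+\lambda/M)^{-M}\big\}\Big]^{-1}.\tag{4}$$

This decreases from $c_2=8/9$ to $[\sup_\lambda(1+\lambda^{-1})(1-e^{-\lambda})]^{-1}\approx0.770$. The estimator that attains it remains consistent and regular when the strata differ.

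## 5 Discussion

Mutual independence can be removed from the identification result of Penning de Vries and Groenwold (2021) if CLR is replaced by another functional. Our results give the exact worst-case cost of doing so. The cost is small when odds ratios are moderate. With many controls, strong effects and heterogeneous strata, nearly all of the precision of CLR can derive from the independence assumption.

The lower bounds rely on the stratum being unavailable. With a few large, recorded strata, one could estimate each $p_s$ directly. The guarantees refer to distributions satisfying I$_M$. Under actual dependence, the estimators require sandwich standard errors, and we do not claim that they are optimal. None of them protects against violations of I$_1$.

For $1<k<M$, we have not determined the exact constants for bounded odds ratios at finite $M$, or for homogeneous strata.

## References

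Breslow, N. (1981): "Odds ratio estimators when the data are sparse," *Biometrika*, 68, 73–84.

Hauck, W. W. and A. Donner (1988): "The asymptotic relative efficiency of the Mantel–Haenszel estimator in the increasing-number-of-strata case," *Biometrics*, 44, 379–384.

Kahn, J., N. Linial, and A. Samorodnitsky (1996): "Inclusion-exclusion: exact and approximate," *Combinatorica*, 16, 465–477.

Liang, K.-Y. (1985): "Odds ratio inference with dependent data," *Biometrika*, 72, 678–682.

Liang, K.-Y. (1987): "Extended Mantel–Haenszel estimating procedure for multivariate logistic regression models," *Biometrics*, 43, 289–299.

Linial, N. and N. Nisan (1990): "Approximate inclusion-exclusion," *Combinatorica*, 10, 349–365.

Penning de Vries, B. B. L. and R. H. H. Groenwold (2021): "Identification of causal effects in case-control studies," arXiv:2105.02077.

Rieger, R. H. and C. R. Weinberg (2002): "Analysis of clustered binary outcomes using within-cluster paired resampling," *Biometrics*, 58, 332–341.

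Sion, M. (1958): "On general minimax theorems," *Pacific Journal of Mathematics*, 8, 171–176.

Szegő, G. (1975): *Orthogonal Polynomials*, 4th ed., American Mathematical Society.

Tukey, J. W. (1948): "Approximate weights," *Annals of Mathematical Statistics*, 19, 91–92.

van der Vaart, A. W. (1998): *Asymptotic Statistics*, Cambridge University Press.

---

# Supplementary material

## Appendix A: Notation and set-up

### Models

The regressors take values in a finite set $\mathcal X\subset\mathbb R^d$. A matched set comes from stratum $s$ with probability $\pi_s$. Let $\mathcal P_k(\beta)$ be the set of distributions of $(X_0,\dots,X_M)$ that arise under (2) and I$_k$ from finitely many strata. This set is convex. Write $\mathcal P_k=\bigcup_\beta\mathcal P_k(\beta)$.

For $P\in\mathcal P_k(\beta)$, let $P^\circ\in\mathcal P_M(\beta)$ have the same $\pi_s$ and $p_s$ but independent controls. At the true distribution, we take $\mathcal X$ to be the support of $X_0$ and assume

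$$\Pr\{\gamma^\top(X_0-X_1)\ne0\}>0\quad\text{for all }\gamma\ne0.\tag{Linear Independence}$$

The lower bounds use $x(a,L_0)=a\in\{0,1\}$ and $0<p_s(1)<1$. Every such choice of $\pi_s,p_s$ arises from a cohort satisfying (1), even with constant $\alpha$. Give $(A_0,Y)$ probabilities proportional to $p_s(a)e^{(\alpha+\beta a)y}$ in stratum $s$, and choose the stratum sizes so that the cases are distributed according to $\pi$. Then generate the counterfactual outcomes from (1), independently of $A_0$ within strata.

### Scores

Put $w_i=\exp(\beta^\top X_i)$. For nonempty $R\subseteq\{0,\dots,M\}$, let $m_R$ be the $w$-weighted mean of the $X_i$ with $i\in R$. Then

$$S_j=\binom Mj^{-1}\sum_{B\subseteq\{1,\dots,M\},\ |B|=j}\big(X_0-m_{B\cup\{0\}}\big).$$

The CLR score is $S=S_M$, and $I=\mathbb E_{P^\circ}[SS^\top]$ is positive definite by Linear Independence. For a real function $f$ on $\mathcal X$, we write $S_j[f]$ for $S_j$ with the values $X_i$ replaced by $f_i=f(X_i)$ and the weights unchanged.

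### Balance and order

Let $T$ be a function of the matched set that is symmetric in the controls. Let $T^{(i)}$ be its value when member $i$ is treated as the case. We say that $T$ is *balanced* if $\sum_{i=0}^M w_iT^{(i)}=0$ identically. It has *order* $k$ if it is a sum of terms that each involve only the case and at most $k$ controls. The function $S_j$ has order $j$, and it is balanced because $\sum_{i\in R}w_i(X_i-m_R)=0$ for every $R$.

Within one stratum, let $\mathbb E^*$ denote expectation when all $M+1$ members are independent draws from $p_s$. Rescale the weights so that $\mathbb E^*w_0=1$, which changes no score. Under I$_M$, within that stratum,

$$\mathbb E\,T=\mathbb E^*[w_0T]=\frac1{M+1}\,\mathbb E^*\sum_{i=0}^M w_iT^{(i)}.\tag{5}$$

Balanced functions therefore have mean zero under I$_M$. If $T$ is balanced, so is $T\,m_{\{0,\dots,M\}}^\top$, and hence under I$_M$

$$\mathbb E[TS^\top]=\mathbb E[TX_0^\top].\tag{6}$$

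## Appendix B: Identification results

**Theorem 1 (Unbiased estimating functions).** *Let $T$ be symmetric in the controls. Then $T$ has mean zero throughout $\mathcal P_k(\beta)$ if and only if it is balanced and has order $k$. In particular, under I$_k$ and Linear Independence, $\beta$ is the unique root of the expected score $S_j$ for each $j\le k$.*

*Proof.* A function of order $k$ has the same mean under $P$ and $P^\circ$. Sufficiency thus follows from (5).

For necessity, (5) shows that the symmetric function $\sum_iw_iT^{(i)}$ has mean zero under $p^{\otimes(M+1)}$ for every $p$. This mean is a homogeneous polynomial in $p$ whose coefficients are positive multiples of the values of the function. Hence $T$ is balanced.

Next, let $\Delta$ be a function on $\mathcal X^M$ that is orthogonal, under counting measure, to every function of at most $k$ controls. For strictly positive $p$ and small $t$, the distribution $p^{\otimes M}+t\Delta$ has the same $k$-variate marginals as $p^{\otimes M}$. Drawing the controls from it, independently of the case, gives a member of $\mathcal P_k(\beta)$. Therefore

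$$\sum_x q(x)\,\langle T(x,\cdot),\Delta\rangle=0.$$

As $p$ varies, the distribution $q$ given by (2) ranges over all strictly positive distributions. So $\langle T(x,\cdot),\Delta\rangle=0$ for all $x$ and all such $\Delta$, which means that $T$ has order $k$.

Finally, $S_j$ is the gradient of an average of conditional log-likelihoods. The negative Hessian of each is a weighted covariance matrix of the members involved. The expected average is therefore strictly concave under Linear Independence, and its gradient vanishes at $\beta$. ∎

**Remark to Theorem 1 (Binary exposure).** Let $\mathcal X=\{0,1\}$ and $\theta=e^\beta$. For an unexposed case, a symmetric function of order $k$ is a polynomial of degree at most $k$ in the number $r$ of exposed controls. Balance forces this polynomial to vanish at zero, and determines the values for an exposed case. For $k=1$, this leaves only the multiples of

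$$\sum_{i=1}^M\{X_0(1-X_i)-\theta(1-X_0)X_i\},$$

which is the estimating function of the ratio of discordant pairs.

The CLR score for an unexposed case is $-\theta r/(\theta r+M+1-r)$. If $\theta\ne1$, it has the form $c+c'/(r+c'')$ with $c'\ne0$, so its $M$th difference is nonzero. It does not have order $M-1$, and CLR therefore fails to identify $\beta$ at some member of $\mathcal P_{M-1}(\beta)$.

**Remark to Theorem 1 (A spurious effect).** Take one stratum, $M=2$, and regressors $(A_0,L_0')$ that are uniform on $\{0,1\}^2$ among survivors. Let $\beta=(0,\log\Gamma)$ with $\Gamma>1$. Put $X_1=(U_2,U_1)$ and $X_2=(U_1,U_2)$, where $U_1,U_2$ are fair coins independent of each other and of the case. Then I$_1$ holds.

The covariate component of $S$ has mean zero, since the three covariate values are independent. Given $w_0$, the exposure component has mean

$$\frac14\Big[\frac1{w_0+2}+\frac{\Gamma-1}{w_0+\Gamma+1}-\frac{\Gamma}{w_0+2\Gamma}\Big]=\frac{\Gamma-1}{4(w_0+\Gamma+1)}\Big[\frac1{w_0+2}+\frac\Gamma{w_0+2\Gamma}\Big]>0.$$

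The expected CLR log-likelihood has a maximiser $\beta^*$, because it is bounded above by the pairwise one, which tends to $-\infty$ at infinity. Strict concavity gives $(\mathbb ES)^\top(\beta^*-\beta)>0$. The exposure coefficient of $\beta^*$ is thus positive.

## Appendix C: Auxiliary results

Let $T_b\in\mathbb R^d$ be smooth in $b$, of order $k$, and balanced for the weights $\exp(b^\top X_i)$. Its *one-step estimator* is obtained by one Newton step for the sample mean of $T_b$, starting from the pairwise estimator. Write $T=T_\beta$ and $G=-\mathbb E_P[\partial T_b/\partial b^\top]$ at $b=\beta$.

**Lemma 1 (From approximation to efficiency).** *Let $P\in\mathcal P_k(\beta)$. Then $G=\mathbb E_{P^\circ}[TS^\top]$. If $G$ is nonsingular, the one-step estimator is asymptotically normal and regular in $\mathcal P_k$ at $P$. Suppose that, for some $\eta>0$,*

$$\mathbb E_{P^\circ}\{\gamma^\top(S-T)\}^2\le(1-\eta)\,\gamma^\top I\gamma\quad\text{for all }\gamma.\tag{7}$$

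*Then $G$ is nonsingular, and the efficiency at $P^\circ$ is at least $\eta$.*

*Proof.* The derivative of $T_b$ has order $k$, so $G$ may be computed under $P^\circ$. Differentiate $\mathbb E^*[\exp(b^\top X_0)T_b]=0$ in each stratum and use (6) to obtain the formula for $G$.

If $G$ is nonsingular, the estimator is a smooth function of the empirical cell frequencies near $P$, by the implicit function theorem for its starting value. This function returns the true parameter on $\mathcal P_k$. The delta method gives regularity and the influence function $G^{-1}T$.

Let $V=\mathbb E_{P^\circ}[TT^\top]$. Inequality (7) says that $V\le G+G^\top-\eta I$. Thus $G+G^\top$ is positive definite and $G$ is nonsingular. Moreover,

$$G^{-1}VG^{-\top}\le G^{-1}+G^{-\top}-\eta\,G^{-1}IG^{-\top}\le(\eta I)^{-1}.$$

The last step is the inequality $F(\eta I)F^\top\ge0$ for $F=G^{-1}-(\eta I)^{-1}$. ∎

For a finitely supported distribution $\nu$ on the real line, define

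$$\Lambda_k(\nu,z)=\inf\Big\{\sum_r\nu(r)Q(r)^2:\ \deg Q\le k,\ Q(z)=1\Big\}.$$

If $\nu$ has at least $k+1$ support points, this equals $1/(v^\top H^{-1}v)$, where $v=(1,z,\dots,z^k)^\top$ and $H$ is the moment matrix of $\nu$. At such $\nu$, it is continuous in $z$ and in the moments. For $\theta>1$ and $0<y<1$, put $z_\theta=-(M+1)/(\theta-1)$ and define the distribution

$$\nu_{\theta,y}(r)\propto\Pr(N_y=r)\,\frac{\theta r}{\theta r+M+1-r},\qquad r=1,\dots,M.$$

**Lemma 2 (Lower bound for a binary exposure).** *Let $\nu$ be a finite mixture of distributions $\nu_{\theta,y_s}$. There is a $P\in\mathcal P_M(\log\theta)$ with $\mathcal X=\{0,1\}$ and $p_s(1)=y_s$ at which every estimator that is regular in $\mathcal P_k$ has efficiency at most $1-\Lambda_k(\nu,z_\theta)$.*

*Proof.* Let $Z=\sum_{i=0}^MX_i$. Given $Z=r$, the case is exposed with probability $\rho_r=\theta r/(\theta r+M+1-r)$, and $S=X_0-\rho_r$. Hence

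$$\mathbb E[S^2\,1\{Z=r\}]=\rho_r\Pr(X_0=0,Z=r)=\rho_r\sum_s\pi_sq_s(0)\Pr(N_{y_s}=r).$$

We can therefore choose the $\pi_s$ so that this equals $I\nu(r)$ for $r=1,\dots,M$.

For $P'\in\mathcal P_k(\beta)$, let $P'_b$ be obtained by replacing $\beta$ with $b$ in (2). The stratum probabilities, and the distribution of the controls given stratum and case, are left unchanged. For $a\in\mathbb R$ and $c\ge0$, the path

$$(1-ct)P_{\beta+at}+ct\,P'_{\beta+at},\qquad t\downarrow0,$$

lies in $\mathcal P_k$ and has parameter $\beta+at$. Since $P$ has full support, the path has score $a\dot\ell+c(P'/P-1)$, where $\dot\ell$ is the score of $b\mapsto P_b$. These scores form a convex cone. The parameter is differentiable relative to this cone, because it coincides with the smooth pairwise functional.

The convolution theorem for tangent cones (van der Vaart, 1998, Theorem 25.20) states that every regular estimator then has asymptotic variance at least $\mathbb E\varphi^2$. Here $\varphi$ is the efficient influence function, which has mean zero and inner product $a$ with each score above. Taking $a=0$ shows that $\varphi$ has mean zero throughout $\mathcal P_k(\beta)$, and in particular within every stratum of $P$. Taking $c=0$ then gives

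$$1=\mathbb E[\varphi\dot\ell]=\sum_s\pi_s\,\mathbb E[\varphi\,\{X_0-q_s(1)\}\mid s]=\mathbb E[\varphi X_0].$$

Averaging $\varphi$ over permutations of the controls preserves both properties and does not increase $\mathbb E\varphi^2$. By Theorem 1, we may thus take $\varphi$ to be balanced and of order $k$.

For an unexposed case, $\varphi=R(Z)$ for a polynomial $R$ of degree at most $k$ with $R(0)=0$. Both $\varphi$ and $S$ are balanced, so $\varphi=\psi(Z)S$ with

$$\psi(r)=-\frac{R(r)}{\theta r}\,(\theta r+M+1-r).$$

This is a polynomial of degree at most $k$ that vanishes at $z_\theta$. By (6), $I\sum\nu\psi=1$, and also $\mathbb E\varphi^2=I\sum\nu\psi^2$. The efficiency is therefore at most

$$\frac1{I\,\mathbb E\varphi^2}=\frac{(\sum\nu\psi)^2}{\sum\nu\psi^2}=1-\min_{c\in\mathbb R}\sum\nu\,(1-c\psi)^2\le1-\Lambda_k(\nu,z_\theta).\qquad∎$$

**Remark to Lemma 2.** The necessity part of Theorem 1 used only distributions in which, within strata, the case is independent of the entire vector of controls. All our lower bounds therefore persist if this is added to I$_k$.

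**Lemma 3 (Information as a function of the number of controls).** *Consider one stratum under I$_M$, and let $I_j(f)=\mathbb E\{S_j[f]f(X_0)\}$. There are numbers $y(t)\in(0,1)$ and positive semidefinite quadratic forms $\kappa_t$, for $t>0$, such that for all $f$ and $j=1,\dots,M$,*

$$I_j(f)=\int_0^\infty\{1-(1-y(t))^j\}\,\kappa_t(f)\,dt,\qquad \operatorname{Var}f(X_0)=\int_0^\infty\kappa_t(f)\,dt.$$

*Proof.* Put $y(t)=1-\mathbb E^*e^{-tw_0}$ and $\sigma_t(f)=\min_c\mathbb E^*[w_0e^{-tw_0}(f_0-c)^2]$. The quadratic form $\sigma_t(f)$ decreases smoothly from $\operatorname{Var}f(X_0)$ to zero. Let $\kappa_t=-\partial\sigma_t/\partial t$, which gives the second identity.

Apply (5) to a set with $j$ controls, and write the weighted sum of squares as a sum over pairs. Using $1/W=\int_0^\infty e^{-tW}dt$, we get

$$I_j(f)=\frac j2\,\mathbb E^*\frac{w_0w_1(f_0-f_1)^2}{w_0+\dots+w_j}=\int_0^\infty j\,(1-y(t))^{j-1}y'(t)\,\sigma_t(f)\,dt.$$

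Now integrate by parts. The boundary terms vanish because $y(0)=0$ and $\sigma_t\to0$. ∎

## Appendix D: Efficiency results

Throughout, $1\le k<M$, and the set-up of Appendix A applies.

**Theorem 2 (Unrestricted odds ratios).** *Let $\eta(k,M)$ be given by (3).*

*(a) There are constants $a_1,\dots,a_k$, depending only on $k$ and $M$, such that the one-step estimator for $T=\sum_ja_jS_j$ is regular throughout $\mathcal P_k$ and has efficiency at least $\eta(k,M)$ throughout $\mathcal P_M$. This holds for every $d$ and $\mathcal X$.*

*(b) For every $\eta'>\eta(k,M)$, there is a $P\in\mathcal P_M$ with $\mathcal X=\{0,1\}$ at which every estimator that is regular in $\mathcal P_k$ has efficiency below $\eta'$.*

*Proof.* (a) The supremum in (3) is a squared norm of $(Q(1),\dots,Q(M))$, so a minimiser $Q$ exists. The competitor $1-r/(M+1)$ shows that $\eta=\eta(k,M)>0$. Define

$$h_j(r)=1-\binom{M-r}{j}\Big/\binom Mj.$$

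This is the probability that a random $j$-subset of $M$ objects meets a given $r$-subset. It is a polynomial in $r$ of degree $j$ that vanishes at zero, so we can write $1-Q=\sum_{j\le k}a_jh_j$. Note that $h_M(r)=1$ for $r=1,\dots,M$. By Lemma 1, it suffices to verify (7) within each stratum. Fix $\gamma$ and put $f(x)=\gamma^\top x$.

*Step 1: a decomposition within each set.* Fix the regressors of all $M+1$ members. For $u,v\in\mathbb R^{M+1}$ and nonempty $R$, define

$$\Sigma_R(u,v)=\sum_{i\in R}w_i\,(u_i-\bar u_R)\,v_i,$$

where $\bar u_R$ is the weighted mean over $R$. This bilinear form is symmetric. Since $\Sigma_R(u,u)=\min_c\sum_{i\in R}w_i(u_i-c)^2$, it is positive semidefinite and increasing in $R$.

Give the members independent exponential times with rates $w_i$. Let $i_r$ be the member with the $r$th smallest time, and put $R_r=\{i_r,\dots,i_{M+1}\}$. With $\mathsf E$ denoting expectation over these times, let

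$$D_r=\mathsf E\,[\Sigma_{R_r}-\Sigma_{R_{r+1}}],\qquad r=1,\dots,M.$$

The forms $D_r$ are positive semidefinite. They sum to $\Sigma_{\{0,\dots,M\}}$, because $R_{M+1}$ is a singleton. We claim that, for every $v$,

$$\sum_{i=0}^M w_i\,S_j[f]^{(i)}\,v_i=\sum_{r=1}^Mh_j(r)\,D_r(f,v).\tag{8}$$

In any subset, the member with the smallest time is selected with probability proportional to its weight. So $S_j[f]^{(i)}$ is the mean of $f_i-f_l$, where $l$ is the first member of $B\cup\{i\}$ and $B$ is a uniformly random $j$-subset of the members other than $i$.

Condition on the ordering, and suppose $i\in R_{r+1}$. Then $l=i_r$ exactly when $B$ contains $i_r$ and avoids $i_1,\dots,i_{r-1}$. This has probability $h_j(r)-h_j(r-1)$. Hence

$$S_j[f]^{(i)}=\sum_{r=1}^M\{h_j(r)-h_j(r-1)\}\ \mathsf E\big[1\{i\in R_{r+1}\}(f_i-f_{i_r})\big].$$

We may replace $R_{r+1}$ by $R_r$, since the difference $f_i-f_{i_r}$ is zero when $i=i_r$. By lack of memory, $\mathsf E[f_{i_r}\mid R_r]=\bar f_{R_r}$. Multiplying by $w_iv_i$ and summing over $i$ therefore gives

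$$\sum_{r=1}^M\{h_j(r)-h_j(r-1)\}\ \mathsf E\,\Sigma_{R_r}(f,v).$$

Summation by parts yields (8).

*Step 2: the approximation error within each set.* Let $e_i=\gamma^\top(S-T)^{(i)}$. By (8) with $v=e$ and the Cauchy–Schwarz inequality,

$$\sum_iw_ie_i^2=\sum_rQ(r)D_r(f,e)\le\Big\{\sum_rQ(r)^2D_r(f,f)\Big\}^{1/2}\Big\{\sum_rD_r(e,e)\Big\}^{1/2}.$$

Since $\sum_rD_r(e,e)\le\sum_iw_ie_i^2$, it follows that

$$\sum_iw_ie_i^2\le\sum_rQ(r)^2D_r(f,f).\tag{9}$$

*Step 3: averaging over sets.* Put $d_r=\mathbb E^*D_r(f,f)/(M+1)$. By (5) and (9),

$$\mathbb E\{\gamma^\top(S-T)\}^2\le\sum_rQ(r)^2d_r.$$

By (5) and (8) with $v=f$, we have $\sum_rh_j(r)d_r=I_j(f)$. Also, $\mathbb E\,h_j(N_y)=1-(1-y)^j$. Lemma 3 thus shows that

$$\sum_{r=1}^MF(r)\,d_r=\int_0^\infty\mathbb E\big[F(N_{y(t)})\,1\{N_{y(t)}>0\}\big]\,\kappa_t(f)\,dt$$

for $F=h_1,\dots,h_M$. These functions span all functions on $\{1,\dots,M\}$, so the identity also holds for $F=Q^2$. By (3),

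$$\sum_rQ(r)^2d_r\le(1-\eta)\int_0^\infty\Pr(N_{y(t)}>0)\,\kappa_t(f)\,dt=(1-\eta)\,I_M(f).$$

By (6), $I_M(f)$ is the within-stratum mean of $(\gamma^\top S)^2$. This proves (7).

(b) Let $\mathcal N$ be the set of finite mixtures of the distributions of $N_y$ given $N_y>0$. Its closure is compact and convex. The sum $\sum_r\nu(r)Q(r)^2$ is continuous, linear in $\nu$ and convex in $Q$. Under these conditions the supremum and infimum may be interchanged (Sion, 1958), so

$$\sup_{\nu\in\overline{\mathcal N}}\Lambda_k(\nu,0)=1-\eta(k,M).$$

The supremum over $\mathcal N$ is the same. Indeed, for any $\delta>0$, every $\nu'$ sufficiently close to $\nu$ satisfies $\nu'\ge(1-\delta)\nu$, and then $\Lambda_k(\nu',0)\ge(1-\delta)\Lambda_k(\nu,0)$.

Choose $\nu\in\mathcal N$ with $\Lambda_k(\nu,0)>1-\eta'$, and mix the distributions $\nu_{\theta,y}$ with the same values of $y$ and the same weights. As $\theta\to\infty$, this mixture tends to $\nu$, and $z_\theta\to0$. Since $\nu$ has $M\ge k+1$ support points, continuity of $\Lambda_k$ and Lemma 2 give the result for large $\theta$. ∎

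**Corollary 1.** *The guarantee of Theorem 2 satisfies:*

*(a) $\tanh^2(2k/\sqrt M)\le\eta(k,M)\le4k^2/M$;*

*(b) $\eta(1,M)=4M/(M+1)^2$ and $\eta(M-1,M)=1-(2^M-1)^{-2}$;*

*(c) with $\Pi_k=\prod_{i=0}^k\frac{M+1+i}{M-i}$,*

$$\frac1{M(\Pi_k-1)}\le1-\eta(k,M)\le\frac1{\Pi_k-1}.$$

*Proof.* Write $\varepsilon^2=1-\eta(k,M)$ with $\varepsilon\ge0$, and let $Q$ be optimal. Letting $y\to0$ and $y\to1$ gives $|Q(1)|\le\varepsilon$ and $|Q(M)|\le\varepsilon$.

(a) Use the competitor $C_k\big(\frac{M+1-2r}{M-1}\big)/C_k\big(\frac{M+1}{M-1}\big)$. Since $\frac{M+1}{M-1}=\cosh(2\operatorname{artanh}M^{-1/2})$,

$$\varepsilon\le1\Big/C_k\Big(\frac{M+1}{M-1}\Big)\le\frac1{\cosh(2k/\sqrt M)}.\tag{10}$$

Conversely, $y\mapsto\mathbb EQ(N_y)$ is a polynomial of degree at most $k$ whose absolute value is at most one on $[0,1]$. Markov's inequality for polynomials bounds its derivative there by $2k^2$ in absolute value. The derivative at zero is $M\{Q(1)-1\}$. So $1-\varepsilon\le2k^2/M$, and $1-\varepsilon^2\le4k^2/M$.

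(b) For $k=1$, we have $M-1=MQ(1)-Q(M)\le(M+1)\varepsilon$, which matches the first inequality of (10). For $k=M-1$, the only constraint on the values $Q(1),\dots,Q(M)$ is

$$\sum_{r=1}^M(-1)^{r+1}\binom MrQ(r)=1.$$

Taking $y=1/2$ gives $1\le(2^M-1)\varepsilon$. The values $(-1)^{r+1}/(2^M-1)$ attain equality.

(c) The discrete Chebyshev polynomials $t_j(x)=j!\,\Delta^j\big[\binom xj\binom{x-M}j\big]$, with $\Delta$ the forward difference, are orthogonal on $\{0,\dots,M-1\}$. Their squared norms are $M\prod_{i=1}^j(M^2-i^2)/(2j+1)$ (Szegő, 1975, Section 2.8). The definition gives $|t_j(-1)|=\prod_{i=1}^j(M+i)$. Hence $t_j(-1)^2/\|t_j\|^2=\Pi_j-\Pi_{j-1}$, with $\Pi_{-1}=1$.

Expanding in the basis $t_j(r-1)$ shows that the smallest sum of squares over $r=1,\dots,M$ of an admissible polynomial is $1/(\Pi_k-1)$. This gives the upper bound. For the lower bound, integrate $\mathbb E[Q(N_y)^21\{N_y>0\}]\le\varepsilon^2\Pr(N_y>0)$ over $y\in(0,1)$ to obtain $\sum_{r=1}^MQ(r)^2\le M\varepsilon^2$. ∎

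**Theorem 3 (Bounded odds ratios).** *Let $\Gamma>1$ and $\xi=\frac{M+1}{M-1}\cdot\frac{\Gamma+1}{\Gamma-1}$. Consider distributions for which $\beta^\top(x-x')\le\log\Gamma$ whenever $x$ and $x'$ lie in the support of the same $p_s$.*

*(a) There is an estimator that is regular in $\mathcal P_k$ at all such distributions and has efficiency at least $1-C_k(\xi)^{-2}$ at those in $\mathcal P_M$. For $k=1$, it is the pairwise estimator.*

*(b) For $k=1$, no larger efficiency can be guaranteed, even with $\mathcal X=\{0,1\}$. For fixed $k$ and $\Gamma$, the best guarantee tends to $1-C_k\big(\frac{\Gamma+1}{\Gamma-1}\big)^{-2}$ as $M\to\infty$.*

*Proof.* (a) For a given set, put $b_{il}=w_l/(w_i+w_l)$ and define an operator on $\mathbb R^{M+1}$ by

$$(\mathcal Lv)_i=\sum_lb_{il}(v_i-v_l).$$

It is self-adjoint for the inner product $\sum_iw_iu_iv_i$ and annihilates constants. Let $v$ be a nonconstant eigenvector with eigenvalue $\mu$, largest at $i$ and smallest at $l$. Then

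$$\mu(v_i-v_l)=(v_i-v_l)+\sum_{j\ne i,l}\{b_{ij}(v_i-v_j)+b_{lj}(v_j-v_l)\}.$$

Each summand is $v_i-v_l$ times a convex combination of $b_{ij}$ and $b_{lj}$. Both coefficients lie between $1/(\Gamma+1)$ and $\Gamma/(\Gamma+1)$. Therefore $|1-2\mu/(M+1)|\le1/\xi$.

Let $Q(\mu)=C_k\{\xi(1-2\mu/(M+1))\}/C_k(\xi)$, so that $Q(0)=1$. For $f_i=\gamma^\top X_i$, define $\gamma^\top T$ as the zeroth entry of $f-Q(\mathcal L)f$. This vector is orthogonal to constants, so $T$ is balanced. Each application of $\mathcal L$ introduces at most one further member into a term, so $T$ has order $k$.

The vector with entries $\gamma^\top(S-T)^{(i)}$ is $Q(\mathcal L)(f-\bar f)$, where $\bar f$ is the weighted mean. By the eigenvalue bound, its weighted norm is at most $1/C_k(\xi)$ times that of $f-\bar f$. Equation (5) gives (7), and Lemma 1 applies. For $k=1$, $T$ is a multiple of $S_1$.

(b) Let $x_0,\dots,x_k$ be the extremal points of $C_k$ transferred to an interval, and let $l_0,\dots,l_k$ be their Lagrange polynomials. Let $z$ lie $\zeta>1$ half-lengths from the midpoint of the interval. The values $l_i(z)$ alternate in sign, so $\sum_i|l_i(z)|=C_k(\zeta)$. Give $x_i$ mass $\nu_i=|l_i(z)|/C_k(\zeta)$. From $Q(z)=\sum_il_i(z)Q(x_i)$ and the Cauchy–Schwarz inequality,

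$$\Lambda_k(\nu,z)\ge C_k(\zeta)^{-2}.\tag{11}$$

Take $\theta=\Gamma$. For $k=1$, use the interval $[1,M]$ and $z=z_\Gamma$, for which $\zeta=\xi$. The distributions $\nu_{\Gamma,y}$ tend to the point masses at $1$ and $M$ as $y\to0$ and $y\to1$. Lemma 2, (11) and continuity prove the first claim.

For the second claim, divide $r$ by $M$ and use the interval $[0,1]$. We have $z_\Gamma/M\to-1/(\Gamma-1)$, for which $\zeta=(\Gamma+1)/(\Gamma-1)$. Since $r/(M+1)\le\rho_r\le\Gamma r/(M+1)$, the distribution $\nu_{\Gamma,y}$ is at most $\Gamma$ times that of $1+\mathrm{Binomial}(M-1,y)$. After rescaling, it therefore tends to the point mass at $x_i$ if $M\to\infty$ and $y\to x_i$. Lemma 2, (11) and continuity bound the limit from above, and part (a) bounds it from below. ∎

**Theorem 4 (Homogeneous strata).** *Let $c_M$ be given by (4). There is an estimator that is regular throughout $\mathcal P_1$ and has efficiency at least $c_M$ at every $P\in\mathcal P_M$ whose strata share the same $p_s$. No larger constant has this property, even with $\mathcal X=\{0,1\}$.*

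*Proof.* For a function $g$ on $\mathcal X$, define $(\mathcal Kg)(x)=\mathbb E\{S_1[g]\mid X_0=x\}$. The matrix $\mathcal K$ has zero row sums and nonpositive off-diagonal entries. By diagonal dominance, the equation

$$f=\frac1M\,g+\frac{M-1}M\,u,\qquad u=\mathcal Kg,\tag{12}$$

has a unique solution $g$, which is linear in $f$. For $f(x)=\gamma^\top x$, set $\gamma^\top T=S_1[g]$. Estimate $\mathcal K$ from the sample at the pairwise estimate, and hold the resulting $g$ fixed in the Newton step. Since $\mathbb ES_1[g]=0$ for every $g$, estimating $g$ has no first-order effect, and Lemma 1 applies.

At any $P\in\mathcal P_1$, equations (6) and (12) give

$$J:=\gamma^\top G\gamma=\mathbb E[u(X_0)f(X_0)]=\frac1M\,I_1(g)+\frac{M-1}M\,\mathbb E\,u(X_0)^2.$$

Here $I_1(g)=\mathbb E\{S_1[g]g(X_0)\}$ equals $\mathbb E\{w_1(g_0-g_1)/(w_0+w_1)\}^2$, by (6) for one control. If $J=0$, then $u=0$ and $g_0=g_1$ almost surely, so $f_0=f_1$ and $\gamma=0$. Thus $G$ is nonsingular.

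Now suppose that I$_M$ holds with a common $p_s$. Given $X_0$, the $M$ terms averaged in $S_1[g]$ are independent with mean $u(X_0)$. Hence $\mathbb E(\gamma^\top T)^2=J$, and

$$\mathbb E\{\gamma^\top(S-T)\}^2=I_M(f)-J.$$

In Lemma 3, write $y=y(t)$ and $\lambda=My/(1-y)$. Then $1+\lambda^{-1}=1/(My)+(M-1)/M$ and $1-y=(1+\lambda/M)^{-1}$. By (12) and the Cauchy–Schwarz inequality,

$$\kappa_t(f)\le(1+\lambda^{-1})\Big\{\frac yM\,\kappa_t(g)+\frac{M-1}M\,\kappa_t(u)\Big\}.$$

Since $\mathbb Eu(X_0)=0$, the expression in braces integrates to $J$. Therefore

$$J\ge\int_0^\infty\frac{\kappa_t(f)}{1+\lambda^{-1}}\,dt\ge c_M\int_0^\infty\{1-(1-y)^M\}\,\kappa_t(f)\,dt=c_M\,I_M(f).$$

This is (7) with $\eta=c_M$.

For sharpness, apply Lemma 2 with one stratum and $k=1$, and let $\theta\to\infty$. The bound on the efficiency tends to

$$\frac{(\mathbb EN_y)^2}{\mathbb EN_y^2\,\Pr(N_y>0)}=\Big[(1+\lambda^{-1})\{1-(1+\lambda/M)^{-M}\}\Big]^{-1},$$

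whose infimum over $y\in(0,1)$ is $c_M$. ∎
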